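# How Much Must a Grace Period Cost? Tight Regret Bounds and a Hierarchy of Exponents in Network Revenue Management

Claude

*Autonomous unpublished manuscript*

**Abstract.**

**Problem definition:** Jaillet, Podimata and Zhou (2024) use grace periods to make revenue management algorithms individually fair. Except with probability $\delta$, and given the whole history, each customer is treated differently from the previous customer of the same type with probability at most $\beta$. Their regret bound is at best $O(\beta^{-1}\log(1/\delta))$. We ask for the smallest regret of any policy with this property, under i.i.d. arrivals with known rates and a positive chance of an empty period.

**Methodology/results:** Suppose that the deterministic linear program has unique primal and dual solutions, the bid prices are not all zero, $\delta$ is small and the horizon is long. Then the optimal regret is
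$$\Theta\big(\beta^{-1}+\beta^{-2^{-h}}\log(1/\delta)\big).$$
The integer $h$, which we call the depth, is the length of the longest chain of revenue-efficient sets of types in which each set consumes every scarce resource strictly faster than the one before. Every positive integer is the depth of some network. For all networks, including degenerate ones, we achieve regret $O(\beta^{-1}+\beta^{-1/2}\log(1/\delta))$, which is tight already for one fare.

**Managerial implications:** The stock reserved for a grace period can be much smaller if sales are timed to end with the season. Most of that reserve can then be sold in shorter and faster final rounds, and the depth says how many such rounds help.

## 1. Introduction

A seller who runs out of stock treats two neighboring customers differently with certainty. Jaillet, Podimata and Zhou (2024), henceforth JPZ, avoid this with a *grace period*. When the seller wants to start or stop serving a customer type, each arrival of that type triggers the change with a small probability $\beta$. Stopping takes up to about $\beta^{-1}\log(1/\delta)$ customers at confidence $1-\delta$, so JPZ reserve that much stock. With $\delta=1/T$, their best guarantee over $T$ periods is $O(\beta^{-1}\log T)$.

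Without fairness the regret is bounded (Bumpensanti and Wang 2020, Vera and Banerjee 2021). This leaves two questions. Must grace periods cost $\log T$? If so, what is the coefficient? To our knowledge, the bound of JPZ is the best published one, and no lower bound was known for $\delta>0$.

We answer both questions for networks with unique, nonzero bid prices. The logarithm is necessary, but the coefficient is never of order $1/\beta$. Its order is one of $\beta^{-1/2},\beta^{-1/4},\beta^{-1/8},\dots$, and a combinatorial property of the network decides which.

To see why, write $\ell=\log(1/\delta)$. If the remaining stock matches the expected demand of the last $t$ periods, the seller need not stop selling at all. A reserve of order $\sqrt{\ell t}$ covers the fluctuations. Taking $t\approx\ell/\beta$ gives a reserve of $\ell\beta^{-1/2}$. The seller can sell this reserve in a final round of about $\ell\beta^{-1/2}$ periods by serving a set of types that consumes faster. That round needs a reserve of only $\ell\beta^{-1/4}$, and so on until no faster set is left. Our main lower bound shows that no policy does better, however often it switches.

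### 1.1 Main Contributions

**A Lower Bound for Every Grace-Period Policy.** In Section 4 we prove that the regret is $\Omega(\beta^{-2^{-h}}\ell)$ when the bid prices are unique and nonzero, $\delta$ is at most a fixed power of $\beta$, and the horizon is long. The bound applies to every policy whose switching probabilities, given the whole history, are at most $\beta$ except with probability $\delta$.

**A Matching Algorithm.** In Section 5 we attain this bound up to an additive $O(1/\beta)$, using only the increasing and decreasing grace periods of JPZ. The additive term is necessary when the primal solution is also unique.

**A Better Guarantee for All Networks.** Without any non-degeneracy assumption we obtain regret $O(\beta^{-1}+\beta^{-1/2}\ell)$.

*Table 1. Regret for $\delta=1/T$ and $T$ large in terms of $\beta$. Hidden constants do not depend on $\beta$ or $T$. All rows but the first assume unique, nonzero bid prices.*

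| Network | Best bound of JPZ | This paper |
|---|---|---|
| Any | $O(\beta^{-1}\log T)$ | $O(\beta^{-1/2}\log T)$ |
| One fare | $O(\beta^{-1}\log T)$ | $\Theta(\beta^{-1/2}\log T)$ |
| One leg, two fares, lower fare marginal | $O(\beta^{-1}\log T)$ | $\Theta(\beta^{-1/4}\log T)$ |
| Depth $h$ | $O(\beta^{-1}\log T)$ | $\Theta(\beta^{-2^{-h}}\log T)$ |

Appendix A discusses other related work and the techniques we borrow.

## 2. Network Revenue Management Model & Preliminaries

Periods are numbered by time to go, $t=T,\dots,1$. *Time* $t$ is the start of period $t$, and time $0$ is the end of the horizon. In each period, independently, a customer of type $i\in[n]$ arrives with known probability $\lambda_i>0$, and nobody arrives with probability $\lambda_0>0$. Type $i$ pays $r_i>0$ and requests a nonzero vector $A_i\in[0,\bar a]^L$ of resources. The initial capacity is $T\rho$, where $\rho>0$, and it may never be exceeded.

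Let $m(t)$ be the capacity at time $t$. Let $\Lambda_i(t)$ count type $i$ arrivals in the last $t$ periods, and let $X_i(t)$ count type $i$ acceptances before time $t$. Define
$$\mathrm{LP}(m,y)=\max\Big\{r\cdot x:\ \sum_iA_ix_i\le m,\ 0\le x\le y\Big\}.$$
The *regret* of a policy is $\mathbb E\,\mathrm{LP}(T\rho,\Lambda(T))$ minus its expected revenue. The deterministic linear program (DLP) is $\mathrm{LP}(\rho,\lambda)$.

Throughout, $\beta,\delta\in(0,1/2]$ and $\ell=\log(1/\delta)$. The letters $c,C,K$, with or without subscripts, denote positive constants that depend only on $(\lambda,A,r,\rho)$. The values of $c$ and $C$ may change from line to line.

A type is *open* if its most recent customer was accepted, and *closed* otherwise. Let $S(t)$ be the set of open types at time $t$. The *speed* of a set $S$ of types is
$$v(S)=\sum_{i\in S}\lambda_iA_i .$$
Let $g$ be the smallest positive number of the form $v_j(S)-v_j(S')$. In particular, $v_j(S)>0$ implies $v_j(S)\ge g$.

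**Lemma 1.** *Under any policy, the number of type $i$ acceptances in periods $s+1,\dots,t$ is within $1$ of*
$$\sum_{\tau=s+1}^t\big(\lambda_i\mathbf 1\{i\in S(\tau)\}+\xi_i(\tau)\big),$$
*where the $\xi_i(\tau)$ are martingale differences bounded by $1$.*

*Proof of Lemma 1.* Put $\xi_i(\tau)=(\mathbf 1\{i\text{ arrives in period }\tau\}-\lambda_i)\mathbf 1\{i\in S(\tau)\}$. The indicator of a type $i$ acceptance in period $\tau$ equals the summand plus $\mathbf 1\{i\in S(\tau-1)\}-\mathbf 1\{i\in S(\tau)\}$. These differences telescope. ∎

### 2.1 Bid Prices and Depth

**Assumption 1.** The optimal dual vector $\theta$ for the resource constraints of the DLP is unique and nonzero.

JPZ also assume uniqueness for their static bid-price control. Let $B=\{j:\theta_j>0\}$ be the set of *scarce* resources. A subscript or superscript $B$ restricts a vector to these coordinates. Split the types into $N^+$, $N^0$ and $N^-$ according to the sign of $r_i-\theta\cdot A_i$.

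By strict complementarity (Goldman and Tucker 1956), the DLP has an optimal solution $x^*$ with the following properties:

- $x_i^*=\lambda_i$ on $N^+$, $x_i^*=0$ on $N^-$, and $0<x_i^*<\lambda_i$ on $N^0$;
- exactly the resources in $B$ are tight.

The vectors $A_i^B$, $i\in N^0$, span $\mathbb R^B$. Otherwise a small perturbation of $\theta$ orthogonal to them would remain optimal. Fix a linear map $G:\mathbb R^B\to\mathbb R^{N^0}$ with $\sum_{i\in N^0}A_i^B(Gy)_i=y$ for all $y$. Define the mean-zero random walks
$$\Delta_i(t)=\Lambda_i(T)-\Lambda_i(t)-\lambda_i(T-t),\qquad J(t)=-G\sum_{i\in N^+}A_i^B\Delta_i(t).$$

**Definition 1 (Depth).** A set $S$ is *efficient* if $N^+\subseteq S\subseteq N^+\cup N^0$. The *depth* $h$ is the largest number of efficient sets $S_1,\dots,S_h$ such that
$$0<v_j(S_1)<v_j(S_2)<\dots<v_j(S_h)\qquad\text{for every }j\in B .$$

The sets need not be nested. We have $h\ge1$ because $v_B(N^+\cup N^0)\ge\rho_B$.

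**Example 1.** Take one resource, unit requests and distinct fares, and let the DLP serve one fare partially. Then $h=1$ if that fare is the highest one, and $h=2$ otherwise.

**Example 2.** Take $L$ resources and $L$ types. Type $i$ requests two units of resource $i$ and one unit of every other resource. Let $r_i=L+1$, $\lambda_i=1/(2L)$ and $\rho=\frac12v([L])$. The unique primal and dual solutions are $x^*=\lambda/2$ and $\theta=\mathbf 1$, so every set is efficient. The sets $\{1,\dots,k\}$ form a chain. No chain is longer, because the coordinate sum of $v(S)$ is proportional to $|S|$. Hence $h=L$.

**Example 3.** Take one resource with $\rho<v([n])$, and parties of different sizes who pay the same fare per seat. Then $h$ is the number of distinct nonzero subset sums of the numbers $\lambda_iA_i$. It equals $n$ if these numbers coincide, and $2^n-1$ for generic rates.

### 2.2 Regret and Waste

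A *mistake* is the rejection of a customer in $N^+$ or the acceptance of one in $N^-$. The *waste* $W$ is $\|m_B(0)\|_1$ plus the number of mistakes.

**Lemma 2.** *Under Assumption 1, every policy satisfies $c\,\mathbb EW-C\le\mathrm{Regret}\le C\,\mathbb EW$.*

*Proof of Lemma 2.* Let $d_i=|r_i-\theta\cdot A_i|$ and $U=T\theta\cdot\rho+\sum_{i\in N^+}d_i\Lambda_i(T)$. For every $x$,
$$U-r\cdot x=\theta\cdot\Big(T\rho-\sum_iA_ix_i\Big)+\sum_{i\in N^+}d_i(\Lambda_i(T)-x_i)+\sum_{i\in N^-}d_ix_i .$$
Thus $U$ minus the policy's revenue lies between $cW$ and $CW$, and $U$ is at least the hindsight optimum.

Now take $x_i=\Lambda_i(T)$ on $N^+$, $x_i=0$ on $N^-$, and $x_i=Tx_i^*+J_i(0)$ on $N^0$. This makes the right side zero, and it is feasible when $\max_i|\Delta_i(0)|\le cT$. By Hoeffding's inequality, $U$ exceeds the hindsight optimum by at most $CTe^{-cT}\le C$ in expectation. ∎

## 3. Definition of the Fairness Metric

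A *switch* occurs when a customer receives a different decision from the previous customer of the same type. The first customer of a type never causes a switch. Let $q_t$ be the probability of a switch in period $t$, given all earlier arrivals and decisions and the current arrival.

**Definition 2.** A *breach* occurs in period $t$ if $q_t>\beta$. A policy is *$(\beta,\delta)$-graceful* if the probability of any breach is at most $\delta$. Let $R^*=R^*(\beta,\delta,T)$ be the infimum of the regret over such policies.

The grace periods of JPZ are designed to enforce exactly this property. Counting $\delta$ per type, as they do, changes $\ell$ by at most $\log n$.

The property implies their $(\alpha,\delta)$-fairness in the same way as for their own algorithms. A switching rate of $\beta$ separates two customers $x$ places apart with probability at most $1-(1-\beta)^x$, and JPZ choose $\beta$ from $\alpha$ using this expression. Conversely, if their condition for neighboring customers is imposed given the whole history, it is Definition 2 with $\beta=\alpha$.

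The lower bounds use fairness only through the following fact.

**Observation 1.** *Condition on the history up to a stopping time and on the arrivals in the next $s$ periods. With probability at least $(1-\beta)^s$, these periods contain a breach or contain no switch.*

Indeed, later arrivals do not affect an online decision, and each period either is a breach or avoids a switch with probability at least $1-\beta$.

## 4. The Limits of the Grace Period

**Theorem 1.** *Under Assumption 1, there are constants $c,K$ such that the following hold for $T\ge K\ell/\beta^2$.*

*(i) If $\delta\le\beta^K$, then $R^*\ge c\,\beta^{-2^{-h}}\ell$.*

*(ii) If the DLP also has a unique primal solution and $\delta\le1/K$, then $R^*\ge c\,(\beta^{-1}+\beta^{-2^{-h}}\ell)$.*

**Remark 1.** For fixed $\beta$ and $\delta=1/T$, part (i) shows that no graceful policy has regret $o(\log T)$ on any network satisfying Assumption 1.

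We prove part (i) here and part (ii) in Appendix B. The first step shows that a graceful policy must hold a square-root reserve at all times near the end. The second is a deterministic bound on how fast such a reserve can be sold.

### 4.1 A Reserve at Every Time

Suppose $v_j(S)>0$. The one-period demand of $S$ for resource $j$ is bounded, and it is not constant because $\lambda_0>0$. Hence there is $c_0\in(0,1)$ such that, for all such $S,j$ and all $b\ge1$,
$$\mathbb P\big(\text{demand of $S$ for $j$ over $b$ periods}\ \ge\ b\,v_j(S)+3c_0\sqrt b\big)\ge c_0. \tag{1}$$
For large $b$ this is the central limit theorem. For each of the finitely many other $b$, the demand exceeds its mean with positive probability.

Fix integers $1\le\kappa\le H$. Call time $t$ *risky* if there are a resource $j$ with $v_j(S(t))>0$ and an integer $s\in[\kappa,\min\{t,H\}]$ such that
$$m_j(t)<s\,v_j(S(t))+2c_0\sqrt{\kappa s}.$$

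**Lemma 3.** *A $(\beta,\delta)$-graceful policy has a risky time with probability at most $\delta\,c_0^{-\kappa}(1-\beta)^{-H}$.*

*Proof of Lemma 3.* Stop at the first risky time $t$, with witnesses $j$ and $s$. Split the next $s$ periods into $\kappa$ blocks, each of length at least $s/(2\kappa)$. By (1), with probability at least $c_0^\kappa$ the demand of $S(t)$ for $j$ in these periods is at least
$$s\,v_j(S(t))+3c_0\kappa\sqrt{s/(2\kappa)}>m_j(t).$$
A switch is then unavoidable. By Observation 1, a breach follows with probability at least $(1-\beta)^H$. Therefore $\delta\ge\mathbb P(\text{some time is risky})\,c_0^\kappa(1-\beta)^H$. ∎

### 4.2 The Reserve Can Be Sold Only Along a Chain

Call $v_B(S)$ an *efficient speed* if $S$ is efficient.

**Lemma 4.** *There is a constant $c_1$ with the following property. Let $\kappa\le H$ and $w\ge\kappa$ be positive integers. Let $u(1),\dots,u(H)\in\{v_B(S):S\subseteq[n]\}$, and let $F(t)=F(0)+\sum_{s=1}^tu(s)$ with $F(0)\ge0$. Suppose that:*

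*(a) $\|F(0)\|_1\le w$, and $u(t)$ is an efficient speed for all but at most $w$ values of $t$;*

*(b) $F_j(t)\ge t\,u_j(t)+c_0\sqrt{\kappa t}$ whenever $\kappa\le t\le H$ and $u_j(t)>0$;*

*(c) $F_j(H)\ge gH$ for all $j\in B$.*

*Then $w\ge c_1\kappa\,(H/\kappa)^{2^{-h}}$.*

*Proof of Lemma 4.* Let $p(t)=F(t)/t$. By (b), $u(t)\le p(t)$ for $t\ge\kappa$. Hence
$$p(t-1)-p(t)=\frac{p(t)-u(t)}{t-1}\ge0\qquad(\kappa<t\le H). \tag{2}$$
So every coordinate of $p$ rises as the deadline approaches. By (a), $\|p(t)\|_1\le P:=1+\|v([n])\|_1$ for $t\ge w$. Fix an integer $Q$ with $\frac g2(\log Q-1)>P$.

*Step 1: for every integer $a\in[w,H/Q]$, some $t\in(a,Qa]$ has $u(t)$ efficient and $u(t)\ge p(t)-\frac g2\mathbf 1$.*

Otherwise $\|p(t)-u(t)\|_1>g/2$ for all but at most $w$ of these $t$. Summing (2) gives the contradiction
$$P\ge\|p(a)\|_1-\|p(Qa)\|_1\ge\frac g2\Big(\sum_{t=a+1}^{Qa}\frac1{t-1}-\frac wa\Big)\ge\frac g2(\log Q-1).$$

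*Step 2: if $\kappa\le s<t\le H$, $u_j(t)>0$ and $s\le c_0\sqrt{\kappa t}/g$, then $p_j(s)\ge u_j(t)+g$.*

Suppose not. Then $u_j(\tau)\le p_j(\tau)\le p_j(s)<u_j(t)+g$ for all $\tau\in[s,t]$. By the definition of $g$, this forces $u_j(\tau)\le u_j(t)$. Using (b),
$$F_j(s)\ge F_j(t)-(t-s)u_j(t)\ge s\,u_j(t)+c_0\sqrt{\kappa t}\ge s\,(u_j(t)+g),$$
which is a contradiction.

*Step 3: building a chain.* Let $c'=\min\{1,c_0/g\}$, and define
$$a_0=\lfloor H/Q\rfloor,\qquad a_{k+1}=\lfloor c'\sqrt{\kappa a_k}/Q\rfloor .$$
Suppose that $a_0,\dots,a_h$ are all at least $w$. Since $w\ge\kappa$, the sequence decreases, and Step 1 gives times $\tau_k\in(a_k,Qa_k]$. They satisfy $\tau_{k+1}\le c'\sqrt{\kappa a_k}\le a_k<\tau_k$. In particular, $\tau_{k+1}\le c_0\sqrt{\kappa\tau_k}/g$.

By (c) and (2), $u(\tau_0)\ge p(H)-\frac g2\mathbf 1>0$. Inductively, Step 2 applies in every coordinate and gives
$$u(\tau_{k+1})\ge p(\tau_{k+1})-\tfrac g2\mathbf 1\ge u(\tau_k)+\tfrac g2\mathbf 1 .$$
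This is a chain of $h+1$ efficient speeds, contrary to the definition of depth.

Hence there is a first $k\le h$ with $a_k<w$. As $w$ is an integer, the expression defining $a_k$ is less than $w$ even before rounding. Each earlier rounding loses at most a factor of $2$. By induction, that expression is at least $c_1\kappa(H/\kappa)^{2^{-k}}\ge c_1\kappa(H/\kappa)^{2^{-h}}$. ∎

*Proof of Theorem 1(i).* Fix an integer $K_0$ with $c_1K_0^{2^{-h}}\ge1$. Set
$$\kappa=\Big\lfloor\frac{\ell}{8K_0+2\log(1/c_0)}\Big\rfloor,\qquad H=K_0\kappa\lceil1/\beta\rceil .$$
Then $(1-\beta)^{-H}\le e^{4K_0\kappa}$. By Lemma 3, a risky time occurs with probability at most $\sqrt\delta$, which is at most $1/4$ when $K\ge4$.

Put $u(t)=v_B(S(t))$ and $F(0)=m_B(0)$. By Lemma 1 and Azuma's inequality,
$$\|m_B(t)-F(t)\|_\infty\le c_0\sqrt{\kappa t}\qquad\text{for all }\kappa\le t\le H, \tag{3}$$
except with probability $CHe^{-c\kappa}$. Since $\ell\ge K\log(1/\beta)$, this probability is at most $1/4$ for large $K$. So, with probability at least $1/2$, no time is risky and (3) holds. Work on this event.

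Condition (b) of Lemma 4 follows by taking $s=t$ in the definition of a risky time. By (3), condition (c) follows from
$$m_j(H)\ge gH+2c_0\sqrt{\kappa H}\qquad(j\in B).$$
If resource $j$ is never sold before time $H$, this holds because $T\ge K\ell/\beta^2$. Otherwise, let $t\ge H$ be the time just after its last such sale. Then $v_j(S(t))\ge g$ and $m_j(H)=m_j(t)$. The inequality holds because $t$ is not risky with $s=H$.

Let $W'$ be $\|m_B(0)\|_1$ plus the number of periods in which $S(t)$ is not efficient. Condition (a) holds with $w=\max\{\kappa,\lceil W'\rceil\}$. Lemma 4 gives $w\ge\kappa\beta^{-2^{-h}}>\kappa$, so $\lceil W'\rceil\ge\kappa\beta^{-2^{-h}}$.

Finally, type $i$ makes $S(t)$ inefficient only before its first arrival, or between a mistake and its next arrival. Each such stretch has expected length at most $1/\lambda_i$. Thus $\mathbb EW'\le C(\mathbb EW+1)$. By Lemma 2 the regret is at least $c\kappa\beta^{-2^{-h}}-C$, which proves the claim for large $K$. ∎

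## 5. Optimal Grace-Period Algorithms

**Theorem 2.** *Under Assumption 1, there are constants $C,K$ such that $R^*\le C(\beta^{-1}+\beta^{-2^{-h}}\ell)$ for all $T\ge K\ell/\beta^2$.*

**Theorem 3.** *For every network there is a constant $C$ such that $R^*\le C(\beta^{-1}+\beta^{-1/2}\ell)$ for all $T$.*

**Remark 2.** Theorems 1(ii) and 2 match in both parameters. By Example 1, Theorem 3 is tight for one fare. Under Assumption 1 alone, Theorems 1(i) and 2 match once $\ell\ge K/\beta$. This covers $\delta=1/T$ for large $T$ and gives Table 1.

In both proofs we may assume $\delta\le\beta$. Otherwise we use the policy for $\delta=\beta$, whose regret bound is $O(1/\beta)$.

### 5.1 A Common Template

In each period the policy names a *target* set $D$ of types that it would like to be open. It also tosses a coin that shows heads with probability $\beta$. A *tick for type $i$* is a period in which type $i$ arrives and the coin shows heads.

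At a tick, the customer is accepted if and only if $i\in D$. At any other arrival, the customer is accepted if and only if $i$ is open. A request that does not fit is always rejected. These are the two grace periods of JPZ, and a breach occurs only if an open type arrives and does not fit.

For a large constant $K_1$, define
$$\Gamma=\bar an\Big\lceil\frac{\log(2n/\delta)}\beta\Big\rceil,\qquad \sigma(t)=\bar a\sqrt{t\log(2^{n+1}L/\delta)},\qquad H=\min\{T,\lceil K_1\ell/\beta\rceil\}.$$
Note that $\Gamma\le C\ell/\beta$ and $\sigma(t)\le C\sqrt{\ell t}$. The choices of $K_1$ below also give
$$\sum_{t\ge K_1\ell/\beta}t\,e^{-c\beta t}\le C\beta^{-2}\delta^{cK_1/2}\le C \tag{4}$$
for the finitely many constants $c$ that we use, none of which depends on $K_1$.

**Algorithm 1.**

1. *Steering, in periods $t>H$.* Compute a target $D_t$ by a rule specified later. If some resource used by a type in $S(t)\cup D_t$ has fewer than $\Gamma+\bar a$ units, *abort*: use the target $\emptyset$ for the rest of the horizon. Otherwise use $D_t$.
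2. *Scheduling, at time $H$.* Choose $p\le2^n$ sets $S_1,\dots,S_p$ and integers $H=t_1\ge\dots\ge t_{p+1}=0$. Round $k$ consists of the periods $t_{k+1}<t\le t_k$.
3. *Round $k$.* Use the target $\emptyset$ until the first period $t$ of the round in which $S(t)=\emptyset$ and
$$m_j(t)\ge t\,v_j(S_k)+\sigma(t_k)\qquad\text{for all $j$ with }v_j(S_k)>0. \tag{5}$$
Then *launch*: use the target $S_k$ for the rest of the round.

**Lemma 5.** *Algorithm 1 is $(\beta,\delta)$-graceful for every steering rule and every schedule.*

*Proof of Lemma 5.* No breach occurs during steering. When steering ends, by an abort or at time $H$, every resource used by an open type has at least $\Gamma$ units. With probability at least $1-\delta/2$, each type has a tick among its next $\Gamma/(\bar an)$ arrivals. In that case no breach occurs before the first launch. This is the argument of Theorem 1 in JPZ.

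Say that a launch at time $t$ *fails* if the total demand of $S_k$ in the last $t$ periods does not fit in $m(t)$. By (5), Hoeffding's inequality and a union bound, some launch fails with probability at most $\delta/2$. Between one launch and the next, only types in $S_k$ are open. So, if no launch fails, no breach occurs after the first launch. ∎

The next lemma shows that the rounds follow the schedule closely. For $t_{k+1}\le t\le t_k$, define the *planned capacity*
$$\bar m(t)=m(H)-\sum_{k'<k}(t_{k'}-t_{k'+1})v(S_{k'})-(t_k-t)v(S_k).$$

**Lemma 6.** *Condition on reaching time $H$ without an abort. Suppose that, for some $z\ge0$,*
$$\bar m_j(t_k)\ge t_kv_j(S_k)+\sigma(t_k)-z \tag{6}$$
*for every nonempty round $k$ and every $j$ with $v_j(S_k)>0$. Then, for every type $i$,*
$$\mathbb E\,\Big|X_i(0)-X_i(H)-\lambda_i\sum_{k:\,i\in S_k}(t_k-t_{k+1})\Big|\le C(z+\ell+1/\beta).$$

*Proof of Lemma 6.* Call a period $t$ of round $k$ *late* if $S(t)\ne S_k$. Let $O_k$ count the late periods in rounds $1,\dots,k$, with $O_0=0$. Let
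$$M=\max_{i,\,t\le H}\Big|\sum_{t<\tau\le H}\xi_i(\tau)\Big|.$$
Doob's inequality gives $\mathbb EM\le C\sqrt H\le C(\ell+1/\beta)$. By Lemma 1, it suffices to bound $\mathbb EO_p$. Failed launches contribute at most $\delta H\le C/\beta$, so assume that no launch fails.

The late periods of round $k$ are spent closing, waiting for (5), and opening. Closing ends once every type has had a tick since the start of the round. Opening ends once every type has had a tick since the launch. Let $V_k$ be the sum of these two tick times, so that $\mathbb EV_k\le C/\beta$.

The vector $\bar m(t)-t\,v(S_k)$ is constant during the round. By (6) and Lemma 1, when closing ends, (5) is violated by at most $z+C(O_{k-1}+V_k+M+1)$. Each waiting period leaves the capacity unchanged and lowers the right side of (5) by at least $g$. Hence
$$O_k\le C(O_{k-1}+z+V_k+M+1).$$
Iterating over at most $2^n$ rounds proves the lemma. ∎

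### 5.2 Selling the Reserve Along a Longest Chain

*Proof of Theorem 2.* We take $K$ large after $K_1$, so that $T/H$ exceeds any constant that we need.

*Part 1: the schedule.* Let $S_1,\dots,S_h$ be a chain as in Definition 1. Set $t_1=H$, $t_{h+1}=0$, and
$$t_{k+1}=\min\{t_k,\lceil\sigma(t_k)/g\rceil\}\qquad(k<h).$$
Since $t_{k+1}\le C\sqrt{\ell t_k}$, we have
$$\sigma(t_h)\le C\ell\,(H/\ell)^{2^{-h}}\le C\beta^{-2^{-h}}\ell. \tag{7}$$
We will steer $m_B(H)$ toward
$$\hat m=\sigma(t_h)\mathbf 1+\sum_{k=1}^h(t_k-t_{k+1})\,v_B(S_k),$$
whose coordinates lie between $gH$ and $CH$.

If $m_B(H)=\hat m$, then $\bar m_j(t_k)-t_kv_j(S_k)\ge\sigma(t_h)+g\,t_{k+1}$ for $j\in B$. This is at least $\sigma(t_k)$ for every nonempty round. In general, (6) therefore holds on $B$ with $z=\|m_B(H)-\hat m\|_\infty$.

*Part 2: the steering rule.* Define rates for the types in $N^0$ by
$$\pi=x^*_{N^0}+\frac{G(H\rho_B-\hat m)}{T-H}.$$
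For $T/H$ large, there is a constant $\eta>0$ such that $\eta\le\pi_i\le\lambda_i-\eta$ for $i\in N^0$, and
$$v_j(N^+)+\sum_{i\in N^0}A_{ij}\pi_i\le\rho_j-2\eta\qquad(j\notin B). \tag{8}$$
Let
$$e_i(t)=X_i(t)-\pi_i(T-t)-J_i(t),\qquad D_t=N^+\cup\{i\in N^0:e_i(t)<0\}.$$

We first study this rule with capacities and aborts ignored. The resulting process agrees with Algorithm 1 up to an abort. Let $y_i(t)$ count the rejected customers of type $i\in N^+$. They all precede the first tick for $i$, so $Y=\sum_{i\in N^+}y_i(H)$ has mean at most $n/\beta$. By the definitions of $J$ and $\pi$,
$$m_B(t)=\mu(t)-\sum_{i\in N^0}A_i^Be_i(t)+\sum_{i\in N^+}A_i^By_i(t), \tag{9}$$
where $\mu$ interpolates linearly between $\mu(T)=T\rho_B$ and $\mu(H)=\hat m$. The coordinates of $\mu(t)$ lie between $ct$ and $Ct$.

We claim that, for a small constant $\varepsilon$ and $\zeta=\varepsilon\beta$,
$$\mathbb E\exp(\zeta|e_i(t)|)\le C\qquad(H\le t\le T). \tag{10}$$
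The increments of $e_i$ are bounded by a constant $C_0$. Let $\Psi=\exp(\zeta e_i)(1+\mathbf 1\{i\text{ open}\})$, and let $\Psi'$ be its conditional expectation one period later. There are three cases.

- If $e_i\ge0$ and $i$ is open, it closes with probability $\beta\lambda_i$. So $\Psi'\le e^{\zeta C_0}(1-\beta\lambda_i/2)\Psi\le(1-c\beta)\Psi$.
- If $e_i\ge0$ and $i$ is closed, it stays closed and $e_i$ has drift $-\pi_i$. So $\Psi'\le(1-\zeta\eta+\zeta^2C_0^2)\Psi\le(1-c\beta)\Psi$.
- If $e_i<0$, then $\Psi\le2$ and $\Psi'\le e^{\zeta C_0}(\Psi+\beta)\le(1-c\beta)\Psi+C\beta$.

Since $\Psi=1$ initially, $\mathbb E\Psi\le C$ at all times. The same argument applies to $\exp(-\zeta e_i)(1+\mathbf 1\{i\text{ closed}\})$, because an open type has drift $\lambda_i-\pi_i\ge\eta$. This proves (10).

*Part 3: the regret.* Call a time $t\ge H$ *bad* if $\max_i|e_i(t)|>c_2t$, or if $m_j(t)<\eta T$ for some $j\notin B$. Choose $c_2$ so small that, by (9), $m_j(t)\ge c_2t$ for all $j\in B$ at times that are not bad. For large $K_1$, no abort occurs before the first bad time.

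By (8), (10) and Hoeffding's inequality, time $t$ is bad with probability at most $Ce^{-c\beta t}$. If $t$ is the first bad time, then $\max_i|e_i(t)|\le Ct$. By (9), $W\le C(t+Y)$ whatever happens afterwards. By (4), these outcomes contribute at most $C/\beta$ to $\mathbb EW$.

If no time is bad, then (6) also holds outside $B$, because $\eta T\ge\bar aH+\sigma(H)$. By (9) and (10), $\mathbb Ez\le C/\beta$. The schedule uses only efficient sets and, when started from $\hat m$, plans to leave $\sigma(t_h)$ units of each scarce resource. Lemma 6 therefore gives
$$\mathbb EW\le C\big(\sigma(t_h)+\ell+1/\beta\big).$$
Lemma 2, Lemma 5 and (7) complete the proof. ∎

Theorem 3 uses the same template, with a re-solved DLP as the steering rule. Its proof is in Appendix C.

## 6. Discussion

**What the lower bounds cover.** Definition 2 conditions on the whole history, as a grace period does. The definition in JPZ can also be read as conditioning on the outcome of just one other customer. Our upper bounds carry over to that weaker reading in the same sense as theirs. We claim no lower bound for it, since Observation 1 need not hold there.

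**What remains open.** When the bid prices are not unique, we have only the upper bound of Theorem 3. When the primal solution is not unique, we have not shown that the additive $1/\beta$ is necessary. We also do not treat unknown rates or adversarial arrivals.

**Dependence on the network.** Our constants depend on the network, in particular on the gap $g$. They are not uniform as two speeds approach each other, which is how the exponent can jump in Example 3.

## Appendix A. Other Related Work

**Fairness in Sequential Decisions.** Gupta and Kamble (2021) impose Lipschitz conditions on decisions across time, and En et al. (2026) impose them on expected outcomes within a batch. Sinclair et al. (2021) trade envy against waste for divisible resources, using safety stocks set by concentration bounds. None of these works bounds the switching probability of realized decisions. Requiring a history-conditional constraint to hold in all periods with probability $1-\delta$ follows the form used by Joseph et al. (2016).

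**Iterated Square Roots.** Schedules in which each length is a fixed power of the previous one are familiar from infrequent re-solving (Bumpensanti and Wang 2020, Li et al. 2024) and from learning with limited switches (Simchi-Levi et al. 2019). There, the exponents are governed by a budget of re-solves or switches. Here there is no such budget, and the network itself limits the number of useful rounds.

**Borrowed Techniques.** The grace periods and the reserve $\Gamma$ are due to JPZ. The proof of (10) is an exponential drift argument in the style of Hajek (1982). The steering rule in Appendix C, and its analysis by compensated coupling, adapt Vera and Banerjee (2021) to decisions that take effect after a random delay.

## Appendix B. Supplementary Material for Section 4

*Proof of Theorem 1(ii).* It suffices to show that $R^*\ge c/\beta$ for $\beta$ below a small constant $\beta_0$. To see this, let $K'$ be the constant in part (i). If $\beta>\beta_0$, part (i) applies for small $\delta$ and $1/\beta\le C\ell$. If $\beta\le\beta_0$, then either part (i) applies, or $\delta>\beta^{K'}$ and $\beta^{-2^{-h}}\ell\le C/\beta$.

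Since $x^*$ is unique, the vectors $A_i^B$, $i\in N^0$, are linearly independent. So they form a basis, and $G$ gives coordinates in this basis. Fix $i\in N^0$ and define
$$Z(t)=Tx_i^*+J_i(t)-X_i(t),\qquad Z'(t)=\lambda_it-Z(t).$$
Applying $G$ to the identity $T\rho_B-m_B(0)=\sum_kA_k^BX_k(0)$ gives $|Z(0)|=|Z'(0)|\le CW$.

The two processes have the same form. The process $Z$ is $Tx_i^*$, plus the random walk $J_i$, minus the number of acceptances. The process $Z'$ is $T(\lambda_i-x_i^*)$, plus the random walk $J'=\Delta_i-J_i$, minus the number of rejections. Both are supermartingales.

Let $a=\lceil1/\beta\rceil$, $s_0=\lceil6a/\lambda_i\rceil$ and $s_1=\lfloor\varepsilon a^2\rfloor$. By Kolmogorov's inequality, we can fix $\varepsilon$ so that, with probability at least $1/2$, both walks oscillate by at most $a/2$ during the last $s_1$ periods. For small $\beta_0$ and large $K$, we have $s_0<s_1\le T$ and $\min\{Z(T),Z'(T)\}>4a$.

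Define two *traps* for $Z$:

- (A) at some time $t\ge s_0$, the latest type $i$ customer was accepted and $Z(t)\le4a$;
- (B) $Z(s_1)\le4a$, and the walk $J_i$ has positive variance.

Define two traps for $Z'$ in the same way, with "rejected" and $J'$.

Suppose the oscillation bound holds. Since $Z(s_0)+Z'(s_0)\le7a$, we may assume by symmetry that $Z(s_0)\le3.5a$. If type $i$ is accepted between times $s_1$ and $s_0$, then trap (A) occurs just after the last such acceptance. Otherwise $Z(s_1)\le4a$, which is trap (B) unless $J_i\equiv0$. If $J_i\equiv0$, then $Z$ falls only at acceptances, and trap (A) occurs just after the last acceptance before time $s_1$. Hence one of the four traps has probability at least $1/8$. By symmetry, assume that it is a trap for $Z$.

*Trap (A).* Stop when it first occurs. Over the next $s_0$ periods, the number of type $i$ arrivals minus the increment of $J_i$ has mean at least $6a$. For small $\beta_0$, it is at least $5a$ with probability at least $1/2$. By Observation 1, with probability at least $\frac12(1-\beta)^{s_0}\ge c$, there is a breach or $Z$ reaches $-a$ or below.

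*Trap (B).* By the central limit theorem, $J_i(0)-J_i(s_1)\le-5a$ with probability at least $c$. In that case $Z(0)\le-a$.

In both cases, $Z$ reaches $-a$ or below with probability at least $c/8-\delta$, which is at least $c/16$ for large $K$. The negative part of $Z$ is a submartingale, so $\mathbb E|Z(0)|\ge ca/16$. Thus $\mathbb EW\ge c/\beta$, and Lemma 2 completes the proof for small $\beta_0$. ∎

## Appendix C. Supplementary Material for Section 5

We use the following result of Mangasarian and Shiau (1987). For nonnegative data $(m,y)$ and $(m',y')$, every optimal solution of $\mathrm{LP}(m,y)$ is within $C\|(m,y)-(m',y')\|_\infty$ of some optimal solution of $\mathrm{LP}(m',y')$. In particular, the optimal value is Lipschitz.

*Proof of Theorem 3.* We use Algorithm 1, which is graceful by Lemma 5. If $H=T$, there is no steering phase.

*Part 1: steering.* Let $x(t)$ be optimal for $\mathrm{LP}(m(t),t\lambda)$, and put $D_t=\{i:x_i(t)\ge\lambda_it/2\}$.

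Fix a small constant $\varepsilon$, and let the *window* of $t$ be $[t,\min\{T,t+\lfloor\varepsilon t\rfloor\}]$. Call type $i$ *stale* at $t$ if steering has reached time $t$ and $\mathbf 1\{i\in S(t)\}\ne\mathbf 1\{i\in D_{t'}\}$ for every $t'$ in the window. A stale type has had no tick in the earlier periods of the window. If it is also open, the window does not reach $T$, because all types start closed. Therefore
$$\mathbb P(i\text{ stale at }t)\le Ce^{-c\beta t}+e^{-c\beta(T-t)},\qquad\mathbb P(i\text{ stale and open at }t)\le Ce^{-c\beta t}. \tag{11}$$

If $i\in D_{t'}$ for some $t'$ in the window, then every resource $j$ used by $i$ satisfies
$$m_j(t)\ge A_{ij}\lambda_it/2-\bar a\varepsilon t\ge ct\ge\Gamma+\bar a$$
for large $K_1$. So an abort at time $t$ requires a stale open type.

Let $\Phi(t)=\mathrm{LP}(m(t),\Lambda(t))$. The *loss* in period $t$ is $\Phi(t)-\Phi(t-1)$ minus that period's revenue. The regret is the expected sum of the losses, and each loss is at most $C$. The total loss from an abort at time $t$ onward is at most $\Phi(t)\le Ct$. By (4) and (11), aborts cost at most $C$ in expectation.

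Now consider a steering period without an abort. Suppose that the arriving type $i$ is not stale and that $\|\Lambda(t)-t\lambda\|_\infty\le\varepsilon t$. The decision then agrees with $D_{t'}$ for some $t'$ in the window. The data $(m(t'),t'\lambda)$ and $(m(t),\Lambda(t))$ differ by at most $C\varepsilon t$. Hence the program defining $\Phi(t)$ has an optimal solution $x$ such that

- $x_i\ge\lambda_it/2-C\varepsilon t\ge1$, if the customer is accepted;
- $x_i\le\lambda_it/2+C\varepsilon t\le\Lambda_i(t)-1$, if the customer is rejected.

In the first case, lowering $x_i$ by one gives a feasible solution for $\Phi(t-1)$. In the second case, $x$ itself is feasible. Either way there is no loss, and there is none in an empty period. By (11) and Hoeffding's inequality, the expected total loss during steering is at most $C/\beta$.

*Part 2: the schedule.* At time $H$, let $x$ be optimal for $\mathrm{LP}\big((m(H)-\sigma(H)\mathbf 1)^+,H\lambda\big)$. Schedule type $i$ in exactly the last $\tau_i=\lfloor x_i/\lambda_i\rfloor$ periods. This takes at most $n+1\le2^n$ rounds.

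Suppose that a nonempty round $k$ uses resource $j$. Then $x$ uses $j$, so $\sum_iA_{ij}\lambda_i\tau_i\le m_j(H)-\sigma(H)$. Therefore
$$\bar m_j(t_k)\ge\sigma(H)+\sum_iA_{ij}\lambda_i\min\{\tau_i,t_k\}\ge\sigma(t_k)+t_kv_j(S_k).$$
So (6) holds with $z=0$. By Lemma 6, the expected revenue after time $H$ is at least $r\cdot x-C(\ell+1/\beta)$.

The value of the linear program is concave and Lipschitz in its data. Hence the conditional expectation of $\Phi(H)$ is at most $\mathrm{LP}(m(H),H\lambda)\le r\cdot x+C\sigma(H)$. Since $\sigma(H)\le C\beta^{-1/2}\ell$, the total regret is at most $C(\beta^{-1}+\beta^{-1/2}\ell)$. ∎
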